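# Instance-Optimal Inference with User-level Privacy under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users differ both in how much data they hold and in the distribution that generates it. Cummings, Feldman, McMillan and Talwar modelled this by drawing each user's Bernoulli parameter from an unknown meta-distribution. Under concentration and Fisher information assumptions, they gave a private estimator of its mean that is nearly minimax among unbiased estimators. We give a single user-level $\epsilon$-differentially private release that is nearly optimal at *every* meta-distribution, simultaneously for the mean, moments, tail probabilities and quantiles. The benchmark is an analyst who is told that the truth is one of two given meta-distributions. The overhead is polylogarithmic when the users' sample sizes follow a power law or take boundedly many values, and it is $n^{o(1)}$ for all polynomially bounded sample sizes. Even for the mean, the gain over inverse-variance weighting can be polynomial in the number of users $n$.

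## 1 Introduction

Suppose we want to measure how often people accept the suggestions of a keyboard. Each person has their own acceptance rate, and some people type far more than others. Cummings, Feldman, McMillan and Talwar (2022) proposed a model for such tasks. User $i$ draws a hidden rate $p_i$ from a meta-distribution $\mathcal D$ on $[0,1]$ and then receives $k_i$ samples from $\mathrm{Ber}(p_i)$. The analyst must learn about $\mathcal D$ while protecting each user's entire record.

Cummings et al. estimate the mean of $\mathcal D$ by truncated inverse-variance weighting, and show that this is nearly minimax among unbiased private estimators. Their result needs a known concentration bound and a bound on the ratio of the largest $k_i$ to the median one. It also needs the Fisher information of a user's data to be of the order of its inverse variance.

This leaves the underlying question open. How much can be learned privately about the population actually at hand, and can one algorithm learn that much without being told what kind of population it faces?

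Weighted averages do not answer it. If most users share a rate and a few are outliers, then the many users with little data can count the outliers, while the few with much data can locate the shared rate. In Section 6 this gives error $\tilde O(n^{-2/3})$, where every weighted average has standard deviation $\tilde\Omega(n^{-1/2})$. The best division of labour depends on $\mathcal D$, on the sample sizes and on the question asked. We show that the algorithm does not need to find it. It is enough to release noisy interval counts for a grid of sample sizes and to fit any meta-distribution that agrees with them.

**Summary of our results:** Assume for this summary that $\max_i k_i$, $1/\epsilon$ and the inverse failure probability are polynomial in $n$.

- **One release for all questions [Lemma 3.1].** Algorithm 1 outputs a confidence set for $\mathcal D$ and an estimate $\widehat{\mathcal D}$ in polynomial time. It is $\epsilon$-DP, protects the $k_i$, and assumes nothing about $\mathcal D$.

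- **Near optimality at every instance [Theorem 4.2, Corollary 4.4].** With high probability, for all piecewise polynomials $f$ with $M$ pieces at once,
$$\big|\mathbb E_{\widehat{\mathcal D}}f-\mathbb E_{\mathcal D}f\big|\le 100M\Lambda\cdot\omega_f(\mathcal D).$$
Here $\omega_f(\mathcal D)$ is the two-point lower bound at $\mathcal D$. It applies to all private estimators, including biased ones and ones that treat the $k_i$ as public. Corollary 4.5 covers nonlinear statistics.

- **The overhead [Theorem 4.2, Lemma 4.3].** Always $\Lambda\le\exp(O(\sqrt{\log n\log\log n}))$. For power laws, and for boundedly many distinct sample sizes, $\Lambda$ is polylogarithmic. For arbitrary sample sizes the overhead is also polylogarithmic if the benchmark's users hold polylogarithmically fewer samples than ours.

- **A lower bound in terms of $M$ [Proposition 4.6].** Every estimator must lose a factor polynomial in $M$, even without privacy.

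The logarithmic exponents are large and we have not tried to reduce them. We do not know whether $\Lambda$ can be polylogarithmic for every sequence of sample sizes.

### 1.1 Related Work

User-level private estimation was studied by Liu et al. (2020) and Levy et al. (2021). Later work treats imbalanced users (Zhao et al., 2024) and gives optimal algorithms for discrete distributions (Kamath et al., 2026). These guarantees are worst-case over a class of distributions. The same is true of the non-private results on learning a population of binomial parameters (Tian et al., 2017; Vinayak et al., 2019), including the rates of Lee and Kennedy (2026) for unequal sample sizes.

Our benchmark is the private local modulus of McMillan, Smith and Ullman (2022), who ask when it is attainable and attain it for one-parameter exponential families. Without privacy, local two-point rates have been attained in shape-constrained regression (Cai et al., 2013) and location estimation (Compton and Valiant, 2025; Wang and Gao, 2026). Compton and Valiant also show that such rates can be unattainable. We know of no comparable result for an arbitrary mixing distribution observed at unequal precisions, even without privacy.

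Several of our ingredients are known.

- The algorithm combines the tree mechanism (Dwork et al., 2010; Chan et al., 2011) with the F-localization principle of Ignatiadis and Wager (2022).
- Our divergence is a variational relative of the quantity that governs private simple testing (Canonne et al., 2019).
- The duality between two-point bounds and affine estimators comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).
- Lemmas 3.2 and 5.2 follow the approach of representing likelihood-ratio tests by intervals (Chan et al., 2014; Pensia et al., 2022; Compton and Valiant, 2025).
- Localizing a parameter and then estimating polynomials of it is standard in functional estimation (Han et al., 2018).
- The change of variable in Lemma 5.3 adapts an arcsine device of van Apeldoorn et al. (2017).

The new step is Proposition 5.1. Duality gives an optimal estimator that depends on $\mathcal D$ and may have polynomially many parameters. We show that it can be replaced by one that looks at very few regions of the data.

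## 2 Model and Preliminaries

There are $n$ users, with a fixed *profile* of sample sizes $\mathbf k=(k_1,\dots,k_n)$. Each $k_i$ lies in $\{1,\dots,K\}$ for a public bound $K$. Independently, user $i$ draws $p_i\sim\mathcal D$ and then $k_i$ samples from $\mathrm{Ber}(p_i)$. Let $N_k$ be the number of users with $k_i\ge k$.

Fix $\epsilon\in(0,1]$ and $\beta\in(0,1/2)$, and put
$$L=L_0+\lceil\log_2(nK/\epsilon\beta)\rceil,$$
where $L_0$ is a sufficiently large absolute integer. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

Write $\mathcal D[f]=\int f\,d\mathcal D$. Let $\mathcal D(k)$ be the law of the number of ones held by a user with $k$ samples. Let $b_{k,\theta}$ be the $\mathrm{Bin}(k,\theta)$ mass function, and for $h:\{0,\dots,k\}\to\mathbb R$ define the polynomial
$$B_kh(\theta)=\sum_xh(x)\,b_{k,\theta}(x).$$
The symbols $\Pr_\theta$ and $\mathbb E_\theta$ refer to i.i.d. $\mathrm{Ber}(\theta)$ samples.

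### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(X')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all neighbouring datasets $X,X'$ (Dwork et al., 2006). Neighbours differ in the record of one user. For our algorithm, $\delta=0$ and the two records may have different sizes. For our lower bounds we use the weaker *public-size* notion, in which they have the same size.

### 2.2 The Two-Point Benchmark

**Definition 2.1.** A meta-distribution $\mathcal D''$ is *indistinguishable* from $\mathcal D$ if the acceptance probabilities of every public-size $(\epsilon,\epsilon)$-DP test under the two differ by at most $1/10$. For bounded $f$, let
$$\omega_f(\mathcal D)=\sup\{|\mathcal D''[f]-\mathcal D[f]|:\ \mathcal D''\text{ is indistinguishable from }\mathcal D\}.$$

Let $t<\omega_f(\mathcal D)$, and choose such a $\mathcal D''$ with gap larger than $t$. Every private estimator errs by more than $t/2$ with probability at least $0.45$ under $\mathcal D$ or under $\mathcal D''$, even if it was designed for this pair. Also, a private confidence interval with coverage $0.9$ for all meta-distributions contains both values with probability at least $0.7$ under $\mathcal D$. So $\omega_f(\mathcal D)$ bounds its length from below at $\mathcal D$ itself. When $\epsilon=1$, these statements include non-private procedures.

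For distributions on a finite set, define
$$d(Q\|P)=\max_{|g|\le\epsilon}\Big\{Q[g]-P[g]-\tfrac14P[g^2]\Big\},\qquad I_{\mathbf k}(\mathcal D''\|\mathcal D)=\sum_{i=1}^nd\big(\mathcal D''(k_i)\,\|\,\mathcal D(k_i)\big).$$
The function $d$ is convex in $Q$ and vanishes at $Q=P$.

**Lemma 2.2.** *The quantity $d(\mathcal D''(k)\|\mathcal D(k))$ is nondecreasing in $k$. If $I_{\mathbf k}(\mathcal D''\|\mathcal D)\le1/100$, then $\mathcal D''$ is indistinguishable from $\mathcal D$.*

### 2.3 The Geometry of Binomial Samples

We measure distances and lengths in $[0,1]$ by $\varrho(y,\theta)=|\arcsin\sqrt y-\arcsin\sqrt\theta|$. Put $s(\theta)=\sqrt{\theta(1-\theta)}$ and
$$\Delta(\theta,r)=\{z\in\mathbb C:\ |z-\theta|\le r(r+s(\theta))\}.$$
Multiplying $r$ by $t\ge1$ multiplies the radius of this disc by a factor between $t$ and $t^2$.

**Lemma 2.3.** *Let $y,\theta\in[0,1]$, $\varrho=\varrho(y,\theta)$ and $r>0$.*

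*(a) We have $|s(y)-s(\theta)|\le\varrho$ and $\frac15\varrho(\varrho+s(\theta))\le|y-\theta|\le\varrho(\varrho+2s(\theta))$. If $0<\varrho\le s(\theta)/2$, then $|\operatorname{logit}y-\operatorname{logit}\theta|\le4\varrho/s(\theta)$.*

*(b) We have $b_{k,\theta}(x)\le e^{-k\varrho(x/k,\theta)^2}$. The mean of $k$ samples from $\mathrm{Ber}(\theta)$ is farther than $r$ from $\theta$ with probability at most $2e^{-kr^2}$.*

*(c) If $\varrho\le r$, then $\Delta(y,r)\subset\Delta(\theta,3r)$. If $\Delta(y,r)$ meets $\Delta(\theta,r)$, then $\varrho\le10r$.*

*(d) If $s(\theta)\ge r/2$ and $k\le L^{-3}r^{-2}$, then $|B_kh(z)|^2\le2B_k(h^2)(\theta)$ for all $h$ and all $z\in\Delta(\theta,15r)$.*

Both lemmas are proved in Appendix A.

## 3 A Private Estimator of the Meta-Distribution

Let $\gamma=L^{-12}$, and let $\mathcal K$ consist of the integers $\lceil(1+\gamma)^j\rceil$, $j\ge0$, that are at most $K$. Then $|\mathcal K|\le2L^{13}$. For an integer $k\le K$, the largest grid point $\underline k\le k$ satisfies $\underline k\ge(1-\gamma)k$.

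> **Algorithm 1 (Private confidence set)**
>
> 1. For $k\in\mathcal K$ and an interval $J\subset\{0,\dots,k\}$, let $c_{k,J}$ count the users with $k_i\ge k$ whose first $k$ samples have their sum in $J$.
> 2. For every $k\in\mathcal K$ and every dyadic $J$, add independent $\mathrm{Lap}(L^{15}/\epsilon)$ noise to $c_{k,J}$.
> 3. For every $J$, sum the noisy counts over its dyadic decomposition and project onto $[0,n]$. Call the result $\tilde c_{k,J}$, and put $\tilde N_k=\tilde c_{k,\{0,\dots,k\}}$.
> 4. Output the set $\mathcal C$ of all meta-distributions $\mathcal D'$ such that, for all $k$ and $J$,
> $$\big|\tilde N_k\,\mathcal D'(k)(J)-\tilde c_{k,J}\big|\le L\sqrt{\tilde c_{k,J}}+4L^{18}/\epsilon .$$
> 5. Output any $\widehat{\mathcal D}\in\mathcal C$ supported on the multiples of $1/(nK)$, if one exists.

Step 5 is a linear program of size polynomial in $n$ and $K$.

Say that $\mathcal D'$ is *close* to $\mathcal D$ if, for all $k\in\mathcal K$, all $1\le N\le N_k$ and all intervals $J$,
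$$N\,\big|\mathcal D'(k)(J)-\mathcal D(k)(J)\big|\le L^{19}\Big(\sqrt{N\,\mathcal D(k)(J)}+1/\epsilon\Big).\tag{1}$$

**Lemma 3.1.** *Algorithm 1 is $\epsilon$-DP, with private sample sizes. With probability at least $1-\beta$, the set $\mathcal C$ contains $\mathcal D$, it contains $\mathcal D$ rounded down to multiples of $1/(nK)$, and all its members are close to $\mathcal D$.*

The rest of the analysis uses only closeness. Its first consequence is that we control every statistic with few oscillations.

**Lemma 3.2.** *Let $\mathcal D'$ be close to $\mathcal D$, let $k\in\mathcal K$ and $1\le N\le N_k$, and put $P=\mathcal D(k)$, $Q=\mathcal D'(k)$. Suppose that every set $\{g>t\}$ is a union of at most $V$ intervals, where $V\ge1$. If $|g|\le\epsilon$, then*
$$N\big(Q[g]-P[g]-\tfrac14P[g^2]\big)\le VL^{O(1)}.$$
*Without the bound on $|g|$,*
$$|Q[g]-P[g]|\le VL^{O(1)}\Big(\sqrt{P[g^2]/N}+\|g\|_\infty/(\epsilon N)\Big).\tag{2}$$

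The proofs are in Appendix B.

## 4 Near Optimality and Lower Bounds

### 4.1 Instance Optimality of Algorithm 1

A member of $\mathcal C$ may be easy to distinguish from $\mathcal D$ by a test that the algorithm never ran. Our main theorem shows that its answers are nevertheless exactly those of a meta-distribution with small divergence from $\mathcal D$.

**Definition 4.1.** Let $\Pi$ be a partition of $[0,1]$ into $M$ intervals, where single points are allowed. Let $\mathcal F_\Pi$ be the space of functions that agree on each interval with a polynomial of degree at most $L^3$. We call $\mathcal D''$ a *$\Pi$-twin* of $\mathcal D'$ if $\mathcal D''[f]=\mathcal D'[f]$ for all $f\in\mathcal F_\Pi$.

The overhead depends on how often $N_k$ falls abruptly. Put $A=L^{60}$. For an integer $H\ge2$, call $k$ an *$H$-cliff* if $N_{Ak}<N_k/H$. Let $D_H$ be the least number of intervals $[x,Ax]$ that cover all $H$-cliffs. For a sufficiently large absolute constant $C_0$, set
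$$\Lambda=\min_{H\ge2}\ H\,L^{C_0(D_H+1)}.$$

**Theorem 4.2.** *For every profile and every $\mathcal D$, the following holds with probability at least $1-\beta$. We have $\mathcal D\in\mathcal C$, the estimate $\widehat{\mathcal D}$ exists, and for every $\mathcal D'\in\mathcal C$ and every partition $\Pi$ into $M$ intervals:*

1. *$\mathcal D'$ has a $\Pi$-twin $\mathcal D''$ with $I_{\mathbf k}(\mathcal D''\|\mathcal D)\le M\Lambda$.*
2. *$\mathcal D'$ has a $\Pi$-twin $\mathcal D''$ with $I_{\mathbf k^-}(\mathcal D''\|\mathcal D)\le ML^{O(1)}$, where $k_i^-=\max\{1,\lfloor k_i/A\rfloor\}$.*

*The twins can be supported on any Borel set that carries both $\mathcal D$ and $\mathcal D'$.*

We prove the theorem in Section 5. The next lemma is proved in Appendix C.

**Lemma 4.3.** *Every profile has $\Lambda\le L^{O(1)}\exp(O(\sqrt{\log n\log L}))$. Suppose that $N_{2k}\ge N_k/c$ for all $k$ outside at most $c$ intervals of the form $[x,2x]$, where $c\ge2$ is an integer. Then $\Lambda\le L^{O(c)}$.*

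The second statement covers profiles with boundedly many distinct sizes. It also covers the power laws $k_i=\lceil(n/i)^a\rceil$ for fixed $a>0$, with or without a cap.

**Corollary 4.4.** *On the event of Theorem 4.2, for all $\mathcal D'\in\mathcal C$, all $\Pi$ and all $f\in\mathcal F_\Pi$,*
$$|\mathcal D'[f]-\mathcal D[f]|\le100M\Lambda\,\omega_f(\mathcal D).$$
*If $\omega_f$ is computed for the profile $\mathbf k^-$, then $\Lambda$ may be replaced by $L^{O(1)}$.*

*Proof.* Let $\mathcal D''$ be the twin. By convexity, $\mathcal D+(\mathcal D''-\mathcal D)/(100M\Lambda)$ has divergence at most $1/100$ from $\mathcal D$. Apply Lemma 2.2. The second claim follows in the same way from part 2 of the theorem. ∎

Thus both the estimates $\widehat{\mathcal D}[f]$ and the simultaneous confidence intervals $\{\mathcal D'[f]:\mathcal D'\in\mathcal C\}$ are nearly optimal at every $\mathcal D$. The mean is the case $M=1$ and $f(\theta)=\theta$.

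We can also charge the overhead to the number of users and lose nothing in the error. This form remains informative when the error decays slowly or not at all.

**Corollary 4.5.** *Suppose that $\mathbf k$ consists of at least $100M\Lambda$ copies of a profile $\mathbf k^0$. On the event of Theorem 4.2, for every partition $\Pi$ into $M$ intervals, $\widehat{\mathcal D}$ has a $\Pi$-twin that is indistinguishable from $\mathcal D$ under the profile $\mathbf k^0$.*

*Proof.* The divergence is additive over users, so $I_{\mathbf k^0}\le1/100$. ∎

The twin has the same variance as $\widehat{\mathcal D}$. If $t$ is a quantile of $\widehat{\mathcal D}$, then the partition $[0,t),\{t\},(t,1]$ makes $t$ the same quantile of the twin. So these estimates are values that no private test on the smaller population could rule out.

The corollary also applies to personalization. The posterior mean of a user who saw $x$ ones in $k$ samples is $\mathcal D[\theta\, b_{k,\theta}(x)]/\mathcal D[b_{k,\theta}(x)]$. For a suitable partition with $M=O(L)$, the twin matches both integrals under $\widehat{\mathcal D}$ up to $O(2^{-L^2})$; see Appendix C.

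### 4.2 The Dependence on the Number of Pieces

Some restriction on $f$ is necessary.

**Proposition 4.6.** *Let $\epsilon=1$ and let $M$ be large. There are a step function $f$ with $O(M)$ pieces and a profile with $M^2$ users and two sample sizes, both polynomial in $M$, with the following property. For every estimator, private or not, there is a $\mathcal D$ with $\omega_f(\mathcal D)=O(1/M)$ at which the estimator errs by $\Omega(1/\sqrt M)$ with probability at least $1/2$.*

The proof is in Appendix C.

## 5 A Framework for Simplifying Estimators

### 5.1 Reduction to a One-Sided Inequality

A *level* is a pair of positive integers $(\kappa_j,n_j)$ with $n_j\le N_{\kappa_j}$. It is *loose* if $n_j\le N_{A\kappa_j}$, and *tight* otherwise.

**Proposition 5.1.** *Let $\mathcal D'$ be close to $\mathcal D$, and let both be supported on a finite set $\Theta$. Consider at most $L$ levels, whose tight sizes are covered by $D$ intervals $[x,Ax]$. Let $|h_j|\le\epsilon n_j$, and put*
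$$G=\sum_jB_{\kappa_j}h_j,\qquad E=\sum_j\mathcal D[B_{\kappa_j}(h_j^2)]/n_j .$$
*If $f\in\mathcal F_\Pi$ and $f\le G$ on $\Theta$, then*
$$\mathcal D'[f]\le\mathcal D[G]+E/4+ML^{O(D+1)}.$$

The functions $h_j$ describe an estimator. It averages $h_j$ over $n_j$ users with $\kappa_j$ samples each and adds up the averages. The hypothesis $f\le G$ says that it is never biased downwards, and $E$ controls its variance.

*Proof of Theorem 4.2.* Work on the event of Lemma 3.1. By Carathéodory's theorem for integrals, we can replace $\mathcal D$ and $\mathcal D'$ by finitely supported distributions on the given Borel set, preserving their first $K$ moments and their integrals on $\mathcal F_\Pi$. This changes neither closeness nor the conclusion. Let $\Theta$ be the union of the two supports.

Fix levels as in Proposition 5.1. The minimum of $\sum_jn_j\,d(\mathcal D''(\kappa_j)\|\mathcal D(\kappa_j))$ over twins supported on $\Theta$ equals
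$$\min_{\mathcal D''\text{ on }\Theta}\ \sup_{f\in\mathcal F_\Pi,\ |h_j|\le\epsilon n_j}\big\{\mathcal D'[f]-\mathcal D[G]-E/4+\mathcal D''[G-f]\big\}.$$
The expression is affine in $\mathcal D''$, which ranges over a compact simplex, and concave in $(f,h)$. By the minimax theorem its value is
$$\sup_{f,h}\Big\{\mathcal D'[f]-\mathcal D[G]-E/4+\min_\Theta(G-f)\Big\}.$$
Adding a constant to $f$ changes nothing, so we may assume $\min_\Theta(G-f)=0$. Proposition 5.1 then bounds the value by $ML^{O(D+1)}$.

Sort the users so that $k_1\ge\dots\ge k_n$, and let $0\le j\le\log_2n$. For part 1, take $\kappa_j=k_{2^j}$ and $n_j=\lceil2^j/H\rceil$. A level is loose unless $\kappa_j$ is an $H$-cliff, so we may take $D=D_H$. By the monotonicity in Lemma 2.2,
$$I_{\mathbf k}(\mathcal D''\|\mathcal D)\le H\sum_jn_j\,d(\mathcal D''(\kappa_j)\|\mathcal D(\kappa_j)).$$
For part 2, take $\kappa_j=k^-_{2^j}$ and $n_j=2^j$. Every level with $\kappa_j>1$ is loose, so we may take $D=1$. ∎

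### 5.2 Two Tools

The functions $h_j$ may oscillate arbitrarily, so Lemma 3.2 does not apply to them. Our first tool controls any statistic that is nonzero only for users in a few small regions.

**Lemma 5.2.** *Let $\mathcal D'$ be close to $\mathcal D$, let $k\in\mathcal K$ and $1\le N\le N_k$, and let $V\ge1$. Let $Y$ be a function of $k$ samples with $|Y|\le L^7\epsilon N$. Suppose that $\Pr_\theta[Y\ne0]\le e^{-L^2/2}$ for all $\theta$ outside $V$ intervals of $\varrho$-length $k^{-1/2}$. Then*
$$\mathcal D'[\mathbb E_\theta Y]\le\mathcal D[\mathbb E_\theta Y]+\frac{\mathcal D[\mathbb E_\theta Y^2]}{L^7N}+VL^{O(1)}.$$

To restrict a statistic to a region, we need spare samples with which to locate the user. A loose level has many. The second tool frees a few at a tight level.

**Lemma 5.3.** *Let $k\le K$ and $(1-2\gamma)k\le k'\le k$. For every $h$ on $\{0,\dots,k\}$ there is an $h'$ on $\{0,\dots,k'\}$ such that $\|h'\|_\infty\le L^4\|h\|_\infty$ and, on all of $[0,1]$,*
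$$|B_{k'}h'-B_kh|\le e^{-L^2/2}\|h\|_\infty,\qquad B_{k'}(h'^2)\le L^4B_k(h^2)+e^{-L^2/2}\|h\|_\infty^2 .$$

All four lemmas of this section are proved in Appendix D.

### 5.3 A Stopping Rule

We now take the setting of Proposition 5.1. Imagine a user who reads longer and longer blocks of samples. The user stops as soon as the part of $f$ not yet accounted for is smooth enough near their own rate to be estimated directly. This rule appears only in the analysis.

**Stages.** Put $W=L^{10}$, $r_\ell=W^{-\ell}$ and $m_\ell=L^4r_\ell^{-2}$. Let $\hat k_j=A\kappa_j$ for a loose level and $\hat k_j=\kappa_j$ for a tight one. In both cases $n_j\le N_{\hat k_j}$, and hence $\hat k_j\le K$. Assign level $j$ to the largest stage $\ell(j)\ge1$ with $2m_{\ell(j)}\le\gamma\hat k_j$, or to stage $0$ if there is none. Let $\ell^*=\max_j\ell(j)\le L$. By maximality,
$$\hat k_j\le L^{-3}r_{\ell(j)+2}^{-2}.\tag{3}$$

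Apply Lemma 5.3 to each tight level, with $k'=\underline{\hat k_j}-(m_1+\dots+m_{\ell(j)})$, and rename the results $\kappa_j$ and $h_j$. This changes $G$ by at most $1$, which we offset by subtracting $1$ from $f$. It raises $E$ to at most $L^4E+1$. Every level now satisfies
$$|h_j|\le L^4\epsilon n_j,\qquad m_1+\dots+m_{\ell(j)}+\kappa_j\le\underline{\hat k_j}.\tag{4}$$
It suffices to prove, for the new $f$, $G$ and $E$, that
$$\mathcal D'[f]\le\mathcal D[G]+E/(4L^4)+ML^{O(D+1)}.\tag{5}$$

Call stage $\ell\ge1$ *clear* if no tight level is assigned to stage $\ell-2$, $\ell-1$ or $\ell$. Since $A=W^6$, only $O(D)$ stages are not clear, and (3) gives
$$\kappa_j\le L^{-3}r_{\ell-1}^{-2}\quad\text{whenever $\ell$ is clear and }\ell(j)\le\ell.\tag{6}$$

**Residuals.** Write $F_j=B_{\kappa_j}h_j$, and define
$$\Phi_\ell=\sum_{\ell(j)=\ell}F_j,\qquad R_\ell=f-\sum_{\ell(j)<\ell}F_j,\qquad G_\ell=\sum_{\ell(j)\ge\ell}F_j .$$
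Then $R_{\ell+1}=R_\ell-\Phi_\ell$, and $R_\ell\le G_\ell$ on $\Theta$.

Let $Z$ be the set of endpoints of the intervals of $\Pi$, including $0$ and $1$. Near a point $y\notin Z$, we regard $R_\ell$ as the complex polynomial with which it agrees on the interval containing $y$. Put
$$\mu_\ell(y)=\max_{\Delta(y,r_\ell)}|R_\ell|,\qquad\lambda_\ell(y)=\epsilon+\max_{\Delta(y,r_{\ell-1})}|\Phi_\ell| .$$
Call $y$ *regular at stage $\ell$* if the stage is clear, $\varrho(y,Z)>r_{\ell-1}$, and
$$\mu_\ell(y)\le2\big(|R_\ell(y)|+\lambda_\ell(y)\big).\tag{7}$$

**The rule.** For $\ell=1,\dots,\ell^*$, let $y_\ell$ be the mean of a fresh block of $m_\ell$ samples, and stop if $y_\ell$ is regular at stage $\ell$. Let $\sigma_\ell(\theta)$ be the probability of stopping at stage $\ell$. Let $\xi_\ell(\theta)$ be the probability of passing the first $\ell$ stages without stopping, with $\xi_0=1$.

Put $S_0=[0,1]$. Let $S_\ell$ consist of the points that are not regular at stage $\ell$ and lie within distance $r_{\ell-1}$ of some point of $S_{\ell-1}$. By Lemma 2.3(b), $\varrho(y_\ell,\theta)\le r_\ell/L$ except with probability $2e^{-L^2}$. If this holds at every stage, then passing stage $\ell$ implies $y_\ell\in S_\ell$. Hence
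$$\xi_\ell(\theta)\le e^{-L^2/2}\quad\text{whenever }\varrho(\theta,S_\ell)>r_\ell.\tag{8}$$

The main point of the proof is that the sets $S_\ell$ stay small.

**Lemma 5.4.** *Each $S_\ell$ is covered by $ML^{O(D+1)}$ intervals of $\varrho$-length $r_\ell$.*

Away from $Z$, a point fails (7) only near a complex zero of $R_\ell$. Subtracting $\Phi_\ell$ could create new zeros, and if their number multiplied at each stage the overhead would be polynomial. So consider a connected region on which $|R_\ell|<|\Phi_\ell|+\epsilon$. If it is small, Rouché's theorem shows that the subtraction preserves the number of zeros in it. If it is large, Beurling's estimate shows that $R_\ell$ is small nearby, so users there stop. Consequently the relevant zeros do not multiply at clear stages.

It remains to specify what a user who stops will report. For $1\le\ell\le\ell^*$, put
$$\Gamma_\ell=\sum_{\ell(j)\ge\ell}\sqrt{B_{\kappa_j}(h_j^2)},\qquad\bar n_\ell=\max_{\ell(j)\ge\ell}n_j,\qquad T_\ell=L^6\epsilon\bar n_\ell .$$
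By (4) and Cauchy–Schwarz,
$$|G_\ell|\le\Gamma_\ell,\qquad\epsilon+2\Gamma_\ell\le T_\ell,\qquad\mathcal D[\Gamma_\ell^2]/\bar n_\ell\le LE.\tag{9}$$

**Lemma 5.5.** *For $1\le\ell\le\ell^*$ there is a function $Y_\ell$ of $2L^2m_\ell$ samples, with $|Y_\ell|\le20T_\ell$, that vanishes unless the rule stops at stage $\ell$. Its mean $U_\ell(\theta)=\mathbb E_\theta Y_\ell$ satisfies, on $\Theta$,*
$$\sigma_\ell R_\ell-1\le U_\ell\le\sigma_\ell G_\ell+1,\qquad\mathbb E_\theta Y_\ell^2\le C\big(1+\Gamma_\ell^2+T_\ell(\sigma_\ell G_\ell+1-U_\ell)\big).$$

### 5.4 Proof of Proposition 5.1

Splitting according to the stage at which the rule stops gives the identities
$$f=\sum_\ell\sigma_\ell R_\ell+\sum_j\xi_{\ell(j)}F_j+\xi_{\ell^*}(f-G),\qquad G=\sum_\ell\sigma_\ell G_\ell+\sum_j\xi_{\ell(j)}F_j .$$
Since $f\le G$ on $\Theta$, the first identity and Lemma 5.5 give
$$\mathcal D'[f]\le\sum_\ell\mathcal D'[U_\ell]+\sum_j\mathcal D'[\xi_{\ell(j)}F_j]+L.\tag{10}$$

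The function $\xi_{\ell(j)}F_j$ is the mean of the following statistic. Run the rule through stage $\ell(j)$. If it has not stopped, evaluate $h_j$ on $\kappa_j$ fresh samples; otherwise report $0$. By (4), this uses at most $\underline{\hat k_j}$ samples. By (3), (8) and Lemma 5.4, Lemma 5.2 applies with $N=n_j$ and $V=ML^{O(D+1)}$. Summing over $j$,
$$\sum_j\mathcal D'[\xi_{\ell(j)}F_j]\le\sum_j\mathcal D[\xi_{\ell(j)}F_j]+L^{-7}E+ML^{O(D+1)}.$$

Next regard $Y_\ell$ as a function of $k=\underline{3L^2m_\ell}$ samples. We have $3L^2m_\ell\le\hat k_j$ whenever $\ell(j)\ge\ell$, so $\bar n_\ell\le N_k$. The statistic vanishes unless the rule passes stage $\ell-1$. Hence Lemma 5.2 applies again, now with $N=\bar n_\ell$. By Lemma 5.5 and (9),
$$\begin{aligned}\mathcal D'[U_\ell]&\le\mathcal D[U_\ell]+\frac{C\epsilon}{L}\,\mathcal D[\sigma_\ell G_\ell+1-U_\ell]+CL^{-6}E+ML^{O(D+1)}\\&\le\mathcal D[\sigma_\ell G_\ell]+CL^{-6}E+ML^{O(D+1)}.\end{aligned}$$
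The second line holds because the bracketed function is nonnegative and $C\epsilon/L\le1$.

Substitute these bounds into (10) and use the identity for $G$. There are at most $L$ stages, so the coefficient of $E$ is $O(L^{-5})$. This proves (5). ∎

## 6 Example Meta-Distributions

### 6.1 A Polynomial Gain over Weighted Averages

Let $\lceil n^{2/3}\rceil$ users hold $K=n$ samples each, and let the rest hold $k=\lceil\log_2n\rceil$. Take $q=n^{-1/3}$ and $\mathcal D=(1-q)\delta_{1/2}+q\delta_1$. The sample mean of user $i$ has variance $\Omega(q+1/k_i)$, so the inverse variances sum to $O(n\log n)$. Every average of the sample means with fixed weights summing to one therefore has standard deviation $\Omega(1/\sqrt{n\log n})$. This includes the ideal non-private estimator of Cummings et al.

Now let $\mathcal D'$ be close to $\mathcal D$. Put $k'=\underline K$ and write
$$\theta=\tfrac12+\tfrac12\theta^k+B_{k'}g(\theta),\qquad g(x)=\frac x{k'}-\frac12-\frac12\binom xk\Big/\binom{k'}k .$$
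We have $k\in\mathcal K$ and $\mathcal D[\theta^k]=\mathcal D(k)(\{k\})\le2q$. So (1), with $N=n$, bounds the error in the middle term by $L^{O(1)}n^{-2/3}/\epsilon$.

The function $g$ is a polynomial of degree $k$ and is bounded by $1$. It vanishes at $x=k'$ and has second moment at most $2/n$ when $\theta=1/2$. So (2), with $N=\lceil n^{2/3}\rceil$, gives the same bound for the last term. Algorithm 1 therefore estimates the mean to within $\tilde O(n^{-2/3}/\epsilon)$.

No guarantee stated only in terms of the variance of $\mathcal D$ can capture this gain. Take a $\cos^2$ bump centred at $1/2$ with the same variance, and shift it by a small $t$. The squared Hellinger distance for user $i$ is $O(t^2\min\{k_i,1/q\})$, by convexity and data processing. So the minimax error at this variance is $\Omega(1/\sqrt{n\log n})$.

### 6.2 Concentrated Meta-Distributions

The benchmark $\omega_f$ allows alternatives that hide a little mass far from the support of $\mathcal D$. Concentration assumptions exclude these alternatives, and the same release can exploit this without knowing the width. In this subsection lengths are Euclidean.

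Suppose that $\mathcal D$ lives on an interval of unknown length $r$. In Step 5, choose a $\widehat{\mathcal D}$ whose support has the smallest diameter. On the event of Lemma 3.1, this diameter is at most $r+1/(nK)$.

Let $k\in\mathcal K$ have $N_k\ge L^{40}/\epsilon$. Under each of $\mathcal D$ and $\widehat{\mathcal D}$, the mean of $k$ samples lies in an interval of length $r+3L/\sqrt k$, except with probability $2e^{-L^2}$. By (1) the two intervals meet. Apply (2) to the sample mean, centred at a common point and clipped at $\pm(r+3L/\sqrt k)$. This gives
$$\big|\widehat{\mathcal D}[\theta]-\mathcal D[\theta]\big|\le L^{O(1)}\min_{k\in\mathcal K:\,N_k\ge L^{40}/\epsilon}\Big(r+\frac1{\sqrt k}\Big)\Big(\frac1{\sqrt{N_k}}+\frac1{\epsilon N_k}\Big).$$
No initial estimators and no bound on the ratio of sample sizes are needed.

## A Proofs from Section 2

**Proof of Lemma 2.2.** Given its sum, a user's record is uniformly distributed, whatever the meta-distribution. Let $k<k'$, and condition a statistic of the first $k$ samples on the sum of the first $k'$. This preserves its mean and increases neither its supremum norm nor its second moment, which proves monotonicity. The same observation lets us treat each record as its sum.

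Fix a user $i$, and let $P=\mathcal D(k_i)$ and $Q=\mathcal D''(k_i)$. Let $v$ be $Q/P-1$ clipped to $[-\epsilon/2,\epsilon/2]$, with $v=\epsilon/2$ where $P=0$. The maximum defining $d$ is attained at $g=2v$, so
$$d(Q\|P)=P[v^2]+\epsilon\|Q-P(1+v)\|_1 .$$
Put $\tilde Q=P(1+v-P[v])$, which is a probability distribution because $\epsilon\le1$. Then $\chi^2(\tilde Q\|P)\le d(Q\|P)$. Since $|P[v]|\le\|Q-P(1+v)\|_1$, we also have $\mathrm{TV}(Q,\tilde Q)\le d(Q\|P)/\epsilon$.

Write $I=I_{\mathbf k}(\mathcal D''\|\mathcal D)$. The product of the $\tilde Q$'s is within total variation distance $\frac12\sqrt{e^I-1}$ of the product of the $P$'s. Changing one record changes the acceptance probability of an $(\epsilon,\epsilon)$-DP test by at most $2\epsilon$. So replacing $\tilde Q$ by $Q$, one user at a time, changes it by at most $2I$ in total. For $I\le1/100$ the two bounds sum to less than $1/10$. ∎

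**Proof of Lemma 2.3.** (a) Write $\theta=\sin^2\alpha$ and $y=\sin^2\alpha'$. Then $s=\frac12\sin2\alpha$, $d\theta=2s\,d\alpha$ and $d\operatorname{logit}\theta=2\,d\alpha/s$. Integration gives all the upper bounds. For the lower bound, use $|y-\theta|=\sin\varrho\,\sin(\alpha+\alpha')$, together with $\sin(\alpha+\alpha')\ge\max\{\sin\varrho,s(\theta)\}$ and $\sin\varrho\ge2\varrho/\pi$.

(b) Apply the Chernoff bound, with $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(\theta))\ge-2\log\cos\varrho\ge\varrho^2$.

(c) Both claims follow from (a) and the triangle inequality. For the second, label the points so that $s(\theta)\ge s(y)$.

(d) By Cauchy–Schwarz,
$$|B_kh(z)|^2\le B_k(h^2)(\theta)\Big(\frac{|z|^2}{\theta}+\frac{|1-z|^2}{1-\theta}\Big)^k=B_k(h^2)(\theta)\Big(1+\frac{|z-\theta|^2}{s(\theta)^2}\Big)^k .$$
Here $|z-\theta|\le465\,r\,s(\theta)$, so the last factor is at most $2$. ∎

## B Proofs from Section 3

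**Proof of Lemma 3.1.** A user contributes to at most $|\mathcal K|(L+1)$ dyadic counts, whatever their sample size. The $\ell_1$ sensitivity is therefore at most $L^{15}$. Privacy follows from the Laplace mechanism and post-processing.

Put $w=L^{18}/\epsilon$. There are at most $e^{3L}$ pairs $(k,J)$, and each $J$ is a union of $O(L)$ dyadic intervals. Abbreviate $P=\mathcal D(k)(J)$, $c=c_{k,J}$ and $\tilde c=\tilde c_{k,J}$. By Laplace tail bounds and Bernstein's inequality, with probability $1-\beta$ all pairs satisfy
$$|\tilde c-c|\le w,\qquad|c-N_kP|\le C\big(\sqrt{LN_kP}+L\big).$$
On this event $|c-N_kP|\le O(\sqrt{Lc}+L)\le L\sqrt{\tilde c}+w$. Hence $|\tilde N_kP-\tilde c|\le L\sqrt{\tilde c}+3w$, and $\mathcal D\in\mathcal C$. Rounding $\mathcal D$ changes $P$ by at most $1/n$, so the rounded distribution is also in $\mathcal C$.

The same inequalities give $\tilde c\le2N_kP+5w$. For $\mathcal D'\in\mathcal C$ it follows that
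$$N_k|\mathcal D'(k)(J)-P|\le2L\sqrt{\tilde c}+9w\le3L\sqrt{N_kP}+10w .$$
Multiplying by $N/N_k$ gives (1). ∎

**Proof of Lemma 3.2.** Write $g=\int_0^\epsilon(\mathbf 1\{g>t\}-\mathbf 1\{g\le-t\})\,dt$. Each set $X$ in the integrand is a union of at most $2V$ disjoint intervals. By (1), Cauchy–Schwarz and the AM–GM inequality,
$$N|Q(X)-P(X)|\le L^{19}\Big(\sqrt{2VNP(X)}+\frac{2V}\epsilon\Big)\le\frac t2NP(X)+\frac{L^{38}V}t+\frac{2L^{19}V}\epsilon .$$
Integrate this over $t\in[\epsilon/N,\epsilon]$, and use the trivial bound $N$ for smaller $t$. The first terms contribute at most $\frac14NP[g^2]$, and the rest contribute $VL^{O(1)}$.

For (2), apply the first claim to $\pm g/(Na)$, where $a$ is the quantity in parentheses in (2). ∎

## C Proofs from Section 4

**Proof of Lemma 4.3.** Let $x_1$ be the smallest $H$-cliff, and let $x_{i+1}$ be the smallest one above $Ax_i$. Then $1\le N_{x_{i+1}}<N_{x_i}/H$, so $D_H\le1+\log_Hn$. Take $H=1+\lceil\exp\sqrt{\log n\log L}\rceil$.

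For the second claim, take $H=c^{\lceil\log_2A\rceil}$. If $k$ is an $H$-cliff, then $2^ik$ lies in an exceptional interval $[x,2x]$ for some $i\ge0$ with $2^i<A$. So $k\in[x/A,2x]$, and $D_H\le2c$. ∎

**Posterior means.** On $\Delta(y,r)$ we have $|z|+|1-z|\le1+4r^2$. If $s(y)\le r$, this is the triangle inequality. Otherwise it follows from $(|z|+|1-z|)^2\le1+|z-y|^2/s(y)^2$. Hence the polynomial $\theta\mapsto b_{k,\theta}(x)$ is $O(1)$ on every disc $\Delta(y,4/\sqrt k)$.

By Lemma 2.3(a) and Cauchy's estimates, its Taylor polynomial of degree $L^2$ at $y$ has error $O(2^{-L^2})$ within $\varrho$-distance $k^{-1/2}$ of $y$. By Lemma 2.3(b), it is at most $e^{-L^2}$ outside $O(L)$ such neighbourhoods. So both $b_{k,\theta}(x)$ and $\theta\,b_{k,\theta}(x)$ are uniformly within $O(2^{-L^2})$ of $\mathcal F_\Pi$, for a partition into $O(L)$ intervals.

**Proof of Proposition 4.6.** Distances in this proof are Euclidean. Let $M$ users hold $M^{20}$ samples each, and let the other $M^2-M$ hold $M^3$. Call them heavy and light. Put $c_a=\frac14+\frac a{4M}$ for $a=1,\dots,2M$, and $\zeta=M^{-6}$. For $v\in\{\pm1\}^{2M}$, let $\mathcal D_v$ be uniform on the points $c_a+v_a\zeta$. Let $f(\theta)$ be the sign of $\theta-c_a$, where $c_a$ is the centre nearest to $\theta$. Then $\mathcal D_v[f]$ is the average of the $v_a$.

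Draw $v$ uniformly. Moving every light user's rate to its centre changes the law of the data by at most $M^2\cdot M^3\zeta=1/M$ in total variation. After this change, and conditionally on the users' centres, the data depend on at most $M$ coordinates of $v$. The other coordinates remain independent signs. By anticoncentration of their sum, every estimator errs by $\Omega(1/\sqrt M)$ with probability at least $1/2$ for some $v$.

It remains to bound $\omega_f(\mathcal D_v)$. Suppose first that $\mathcal D''$ puts mass at least $C/M$ farther than $\zeta/2$ from the support of $\mathcal D_v$. Count the heavy users whose sample means are farther than $\zeta/4$ from that support, and add $\mathrm{Lap}(1)$ noise. For large $C$, this distinguishes $\mathcal D''$ from $\mathcal D_v$.

Otherwise, give each user the sign $v_a$ of the centre nearest to their sample mean. Average these signs and add $\mathrm{Lap}(2/M^2)$ noise. With probability $0.9$, the result is within $O(1/M)$ of $\mathcal D''[f]$ under $\mathcal D''$, and the same holds for $\mathcal D_v$. Hence $\omega_f(\mathcal D_v)=O(1/M)$. ∎

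## D Proofs from Section 5

### D.1 Proof of Lemma 5.2

Put $P=\mathcal D(k)$, $Q=\mathcal D'(k)$ and $g(x)=\mathbb E[Y\mid\text{sum}=x]/(L^7N)$, so that $|g|\le\epsilon$. By Jensen's inequality it suffices to show that
$$N\big(Q[g]-P[g]-\tfrac14P[g^2]\big)\le VL^{O(1)}.\tag{11}$$
Let $X$ be the set of $x$ for which $x/k$ lies in one of the given intervals. Since $b_{k,x/k}(x)\ge1/(k+1)$, we have $|g|\le(k+1)e^{-L^2/2}$ off $X$. Setting $g$ to zero there changes the left side of (11) by at most $1$.

Split $X$ into $VL^{O(1)}$ cells of consecutive integers. Points with $\min\{x,k-x\}<L^4$ are singletons. On every other cell, the values $x/k$ have $\varrho$-diameter at most $L^{-2}k^{-1/2}$.

Consider a cell of the second kind and a point $x_0$ in it. Put $\theta_0=x_0/k$ and $s_0=s(\theta_0)\ge L^2/\sqrt{2k}$. If $\varrho(\theta,\theta_0)>2L/\sqrt k$, then $b_{k,\theta}\le e^{-L^2}$ on the cell. Otherwise, with $t=\operatorname{logit}\theta-\operatorname{logit}\theta_0$,
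$$b_{k,\theta}(x)=b_{k,\theta_0}(x)\,\frac{b_{k,\theta}(x_0)}{b_{k,\theta_0}(x_0)}\,e^{t(x-x_0)} .$$
By Lemma 2.3(a), $|t|\le8L/(s_0\sqrt k)$ and $|x-x_0|\le3s_0\sqrt k/L^2$. The exponent thus has absolute value at most $1$. Replacing the exponential by its Taylor polynomial of degree $L^2$ causes relative error at most $e^{-L^2}$.

Integrating over $\theta$ gives nonnegative functions $\tilde P,\tilde Q$ within $2e^{-L^2}$ of $P,Q$. On the cell, each is $b_{k,\theta_0}$ times a polynomial of degree at most $L^2$. On singletons take $\tilde P=P$ and $\tilde Q=Q$.

For $x\in X$, let $g^*(x)$ be the smallest maximizer of $(\tilde Q(x)-\tilde P(x))u-\frac14\tilde P(x)u^2$ over $|u|\le\epsilon$. Set $g^*=0$ elsewhere. For $-\epsilon\le u<\epsilon$ and $x\in X$, we have $g^*(x)>u$ exactly when $\tilde Q(x)>(1+u/2)\tilde P(x)$. On each cell this is a polynomial inequality of degree at most $L^2$. So every set $\{g^*>u\}$ is a union of $VL^{O(1)}$ intervals, and Lemma 3.2 gives (11) for $g^*$.

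By the choice of $g^*$, the left side of (11) for $g$ exceeds that for $g^*$ by at most $O(NKe^{-L^2})\le1$. ∎

### D.2 Proof of Lemma 5.3

Let $m=k-k'$. We may assume $m\ge1$, so that $k\ge L^{12}/2$. We construct coefficients $\tau(x,y)$ such that, for all $x$ and $\theta$,
$$\begin{gathered}\Big|\sum_y\tau(x,y)b_{k',\theta}(y)-b_{k,\theta}(x)\Big|\le Ce^{-L^2},\\ \sum_y|\tau(x,y)|\,b_{k',\theta}(y)\le Cb_{k,\theta}(x)+Ce^{-L^2}.\end{gathered}\tag{12}$$
They will also satisfy $\sum_y|\tau(x,y)|\le C$, and each $y$ will have $\tau(x,y)\ne0$ for only $O(L^3)$ values of $x$.

This suffices. Put $h'(y)=\sum_x\tau(x,y)h(x)$. Then $|h'|\le CL^3\|h\|_\infty$, and $h'(y)^2\le CL^3\sum_x|\tau(x,y)|h(x)^2$ by Cauchy–Schwarz. Summing (12) over $x$ gives the lemma.

By exchanging zeros and ones, we need only treat $x\le k/2$.

**Case 1: $x<L^{10}$.** With $u=\theta/(1-\theta)$ we have
$$b_{k,\theta}(x)=a\,b_{k',\theta}(x)(1+u)^{-m},\qquad a=\binom kx\Big/\binom{k'}x\le(1+4\gamma)^x\le2.$$
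For $0\le i\le L^2$, put
$$\tau(x,x+i)=a\binom{-m}i\binom{k'}x\Big/\binom{k'}{x+i}.$$
Since $|\binom{-m}i|\le m^i$, we have $|\tau(x,x+i)|\le2(4mL^{10}/k)^i\le2(8/L^2)^i$. Moreover,
$$\tau(x,x+i)\,b_{k',\theta}(x+i)=a\,b_{k',\theta}(x)\binom{-m}iu^i.$$
If $\theta\le9L^{10}/k$, then $mu\le36/L^2$, and (12) follows from the binomial series for $(1+u)^{-m}$. For larger $\theta$, the points $x/k$ and $(x+i)/k'$ are at distance at least $L^5/\sqrt k$ from $\theta$. Every probability that occurs in (12) is then at most $e^{-L^2}$.

**Case 2: $L^{10}\le x\le k/2$.** Put $\theta_0=x/k$, $v=ks(\theta_0)^2\ge x/2$, $j=\lfloor m\theta_0\rfloor$ and $y_0=x-j=\lceil k'\theta_0\rceil$. Let $q$ be the power of two in $(\sqrt v/(2L^4),\sqrt v/L^4]$. It is an integer, and $q\ge L/3$. With $t=\operatorname{logit}\theta-\operatorname{logit}\theta_0$,
$$b_{k,\theta}(x)=a\,b_{k',\theta}(y_0)\,\psi(t),\qquad a=\frac{b_{k,\theta_0}(x)}{b_{k',\theta_0}(y_0)},\qquad\psi(t)=\frac{e^{jt}}{(1-\theta_0+\theta_0e^t)^m}.$$
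For complex $|t|\le2/q$, we have $|\log\psi(t)|\le|t|+Cm\theta_0|t|^2\le1$. Hence $\psi(t)=\sum_ia_i(qt)^i$ with $|a_i|\le e\,2^{-i}$.

Substitute $qt=\operatorname{arcsinh}w$. The Taylor coefficients of $\operatorname{arcsinh}$ have absolute sum $\pi/2<2$. So $\psi$ becomes a power series in $w=\sinh(qt)$ whose coefficients have absolute sum $O(1)$. Truncate it at degree $L^2$ and expand the powers of $\sinh$. This gives
$$\tilde\psi(t)=\sum_{|i|\le L^2}c_i\,e^{iqt},\qquad\sum_i|c_i|\le C,$$
where $i$ is an integer index. For real $|qt|\le1/4$ we have $|\tilde\psi(t)-\psi(t)|\le Ce^{-L^2}$.

Define $\tau(x,y_0+iq)=c_i\,b_{k,\theta_0}(x)/b_{k',\theta_0}(y_0+iq)$. All the points $y_0+iq$ lie within $\sqrt v$ of $k'\theta_0$. By Stirling's formula, both probabilities in this ratio are $\Theta(v^{-1/2})$. So $a\le C$ and $\sum_y|\tau(x,y)|\le C$. Also,
$$\tau(x,y_0+iq)\,b_{k',\theta}(y_0+iq)=a\,b_{k',\theta}(y_0)\,c_ie^{iqt}.$$

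If $\varrho(\theta,\theta_0)\le2L/\sqrt k$, then $|qt|\le8/L^3$ by Lemma 2.3(a). In that range $e^{iqt}\le2$ and $\psi(t)\ge1/e$, and (12) follows. For other $\theta$, note that each $(y_0+iq)/k'$ is within distance $10/\sqrt k$ of $\theta_0$. By Lemma 2.3(b), every probability that occurs in (12) is then at most $e^{-L^2}$.

Finally, fix $y$. There are $O(L^2)$ choices of $i$ and at most $L$ choices of $q$, and the map $x\mapsto y_0$ is at most two-to-one. So only $O(L^3)$ values of $x$ have $\tau(x,y)\ne0$, counting both cases. ∎

### D.3 Proof of Lemma 5.4

We use the following form of the Beurling–Nevanlinna theorem (Ransford, 1995, Section 4.5).

> Let $u$ be subharmonic near the disc $|z-\zeta|\le b$, with $u\le a$ on the disc for some $a>0$. If $u\le0$ on a path from $\zeta$ to the boundary circle, then $u(z)\le\frac4\pi a\sqrt{|z-\zeta|/b}$ throughout the disc.

Let $V_\ell$ be the least number of intervals of $\varrho$-length $r_\ell$ that cover $S_\ell$. By definition, $V_0=2$ and
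$$V_\ell\le3WV_{\ell-1}.\tag{13}$$

For a clear stage $\ell$, put $S_\ell^\circ=\{y\in S_\ell:\varrho(y,Z)>r_{\ell-1}\}$. For each interval of $\Pi$, form the union of the discs $\Delta(y,r_{\ell-1})$ over the points $y\in S_\ell^\circ$ in that interval. Count, with multiplicity, the zeros of the corresponding polynomial $R_\ell$ in this union. Let $\nu_\ell$ be the total over all intervals of $\Pi$.

In Steps 1–3, fix $y\in S_\ell^\circ$ and write $R$, $\mu$, $\lambda$ for $R_\ell$, $\mu_\ell(y)$, $\lambda_\ell(y)$. Since (7) fails,
$$\mu>2|R(y)|,\qquad\mu>2\lambda\ge2\epsilon .\tag{14}$$
Choose $w\in\Delta(y,r_\ell)$ with $|R(w)|=\mu$.

**Step 1: Growth.** We claim that
$$|R|\le e^{L^4}\mu\quad\text{on }\Delta(y,15r_{\ell-1}).\tag{15}$$
Write $R=f_0-\Psi$, where $f_0$ is the relevant piece of $f$ and $\Psi=\sum_{\ell(j)<\ell}F_j$. Since $0,1\in Z$, we have $s(y)\ge2r_{\ell-1}/\pi$. By (4), (6) and Lemma 2.3(d), $|\Psi|\le2L^5n\le e^{2L}\mu$ on $\Delta(y,15r_{\ell-1})$. Hence $|f_0|\le2e^{2L}\mu$ on $\Delta(y,r_\ell)$.

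When the radius of a disc is multiplied by $t\ge1$, the maximum of a polynomial of degree $d$ grows by at most $t^d$. Here $d\le L^3$ and $t\le(15W)^2$, which gives (15).

**Step 2: There are few zeros near $y$.** Let $b$ be the radius of $\Delta(y,3r_{\ell-1})$. Apply Jensen's formula to the discs of radii $2b$ and $4b$ about $w$. By (15), $R$ has at most $2L^4$ zeros in $\Delta(y,3r_{\ell-1})$.

Points of $S_\ell^\circ$ within distance $r_\ell$ of $y$ lie in the same interval of $\Pi$, and their discs lie in $\Delta(y,3r_{\ell-1})$ by Lemma 2.3(c). So any interval of length $r_\ell$ accounts for at most $2L^4$ of the zeros counted by $\nu_\ell$. In particular,
$$\nu_\ell\le2L^4V_\ell.\tag{16}$$

**Step 3: There is a zero near $y$.** Suppose that $R$ has no zero in $\Delta(y,r_{\ell-1})$. Then $\log(e^{L^4}\mu/|R|)$ is nonnegative and harmonic there, and equals $L^4$ at $w$. By Harnack's inequality, its value at $y$ is at most $L^4(W+1)/(W-1)<L^4+\log2$. This contradicts (14).

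So every $y\in S_\ell^\circ$ has a counted zero in its disc. By Lemma 2.3(c), the points whose discs contain a given zero have diameter at most $10r_{\ell-1}$. Adding the points near $Z$, we obtain
$$V_\ell\le CW(M+\nu_\ell).\tag{17}$$

**Step 4: Zeros do not multiply.** Suppose that stages $\ell$ and $\ell+1$ are both clear. We show that
$$\nu_{\ell+1}\le\nu_\ell+ML^{O(1)}.\tag{18}$$
The points of $S_{\ell+1}^\circ$ within distance $2r_{\ell-1}$ of $Z$ are covered by $O(MW^2)$ intervals of length $r_{\ell+1}$. By Step 2, they account for $ML^{O(1)}$ zeros.

Let $y'$ be any other point of $S_{\ell+1}^\circ$, and let $\zeta\in\Delta(y',r_\ell)$ be a zero of $R_{\ell+1}$. Some $y\in S_\ell$ lies within distance $r_\ell$ of $y'$. This $y$ belongs to $S_\ell^\circ$ and to the same interval of $\Pi$ as $y'$, and $\zeta\in\Delta(y,3r_\ell)$. Use the notation of Steps 1–3 for $y$. Since $R(\zeta)=\Phi_\ell(\zeta)$, the point $\zeta$ lies in a connected component $\Omega$ of the open set
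$$\{z\in\mathbb C:\ |R(z)|<|\Phi_\ell(z)|+\epsilon\}.$$

We claim that $\Omega\subset\Delta(y,r_{\ell-1})$. Suppose not, and let $b$ be the radius of that disc. The disc $|z-\zeta|\le b/2$ lies inside it and contains a path in $\Omega$ from $\zeta$ to its boundary. The subharmonic function $\log(|R|/\lambda)$ is at most $0$ on this path. By (15), it is at most $\log(\mu/\lambda)+L^4$ on the disc. Since $|w-\zeta|\le10b/W$, the Beurling–Nevanlinna theorem at $w$ gives
$$\log(\mu/\lambda)\le6L^{-5}\big(\log(\mu/\lambda)+L^4\big).$$
This forces $\mu<2\lambda$, contrary to (14). The claim follows.

Thus $\Omega$ is bounded, and $|R|>|\Phi_\ell|$ on its boundary. By Rouché's theorem, $R_\ell$ and $R_{\ell+1}$ have equally many zeros in $\Omega$. By the claim, all the zeros of $R_\ell$ in $\Omega$ are counted by $\nu_\ell$. For a fixed interval of $\Pi$, distinct components are disjoint. Summing over components and over intervals proves (18).

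**Step 5: Conclusion.** Consider a run of consecutive clear stages beginning at $\ell_0$. By (13) and (16), $\nu_{\ell_0}\le L^{O(1)}V_{\ell_0-1}$. The run has at most $L$ stages, so (17) and (18) give $V_\ell\le L^{O(1)}(M+V_{\ell_0-1})$ throughout it. At a stage that is not clear, use (13). There are $O(D)$ such stages and $O(D+1)$ runs, so $V_\ell\le ML^{O(D+1)}$ for all $\ell$. ∎

### D.4 Proof of Lemma 5.5

We drop the subscript $\ell$ from $Y,U,R,G,\Gamma,T$ and $\sigma$. Suppose that the rule stops at stage $\ell$ with $y_\ell=y$. Write $\mu=\mu_\ell(y)$ and $\lambda=\lambda_\ell(y)$.

If $\varrho(\theta,y)\le r_\ell$, then $s(\theta)\ge r_{\ell-1}/2$. So (6), (9) and Lemma 2.3(c,d) give
$$\lambda\le\epsilon+2\Gamma(\theta)\le T.\tag{19}$$
In particular, taking $\theta=y$ shows that $\lambda\le T$ always holds.

Let $b\ge1/K$ be the radius of $\Delta(y,r_\ell)$. Expand $R(z)=\sum_ic_i(z-y)^i$. By Cauchy's estimates, $|c_i|\le\mu b^{-i}$.

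**Definition of $Y$.** If $|R(y)|>4T$, set $Y=-T$. Otherwise $\mu\le10T$ by (7). In that case, let $w_1,\dots,w_{L^2}$ be the means of fresh blocks of $m_\ell$ samples, and let $e_i$ be $w_i-y$ clipped to $[-b/2,b/2]$. Set
$$Y=\sum_{i=0}^{L^2}c_i\,e_1\cdots e_i .$$
Then $|Y|\le2\mu\le20T$. If the rule does not stop at stage $\ell$, set $Y=0$.

**Analysis.** Fix $\theta\in\Theta$. Let $\mathcal E$ be the event that the rule stops at stage $\ell$ and $\varrho(y,\theta)\le r_\ell/L$. Then $0\le\sigma(\theta)-\Pr_\theta[\mathcal E]\le2e^{-L^2}$. On $\mathcal E$, the points $y$ and $\theta$ lie in the same interval of $\Pi$ and $|\theta-y|\le2b/L$. Hence
$$|R(\theta)-R(y)|\le3\mu/L.\tag{20}$$

We define a number $u$ on $\mathcal E$, according to the two cases.

- If $|R(y)|>4T$, put $u=Y=-T$. By (7), (19) and (20), $|R(\theta)|>T$. Since $R(\theta)\le G(\theta)\le T$, we must have $R(\theta)<-T$.

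- Otherwise put $u=R(\theta)$. By (7) and (20), $\mu\le3(|u|+\lambda)$. Each $w_i$ is clipped with probability at most $2e^{-L^2}$. So, given the first $\ell$ blocks, the $e_i$ are independent with a common mean within $2e^{-L^2}$ of $\theta-y$. The conditional mean of $Y$ is therefore $u+O(TKe^{-L^2})$.

In both cases $R(\theta)\le u\le G(\theta)$, $|u|\le10T$ and $Y^2\le72(u^2+\lambda^2)$. Stopping outside $\mathcal E$ contributes $O(Te^{-L^2})$ to the mean of $Y$, so
$$U(\theta)=\mathbb E_\theta[u\mathbf 1_{\mathcal E}]+O(TKe^{-L^2}).$$
Since $R(\theta)\le T$ and $|G(\theta)|\le T$, it follows that $U\ge\sigma R-1$ and
$$0\le\mathbb E_\theta[(G-u)\mathbf 1_{\mathcal E}]\le\sigma G+1-U.$$
This proves the two bounds on $U$.

Finally, on $\mathcal E$,
$$u^2=G^2-(G-u)(G+u)\le\Gamma^2+11T(G-u).$$
Together with (19), this gives $Y^2\le C(1+\Gamma^2+T(G-u))$ on $\mathcal E$. The contribution to $\mathbb E_\theta Y^2$ from outside $\mathcal E$ is at most $800T^2e^{-L^2}\le1$. Taking expectations proves the second-moment bound. ∎
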